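# Energy cost of the stabilization of a fluid-solid system: Approximation of any flow with arbitrarily small viscous loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-propelled deformable solid is immersed in a Navier–Stokes fluid, which fills the rest of a smooth bounded container in dimension 2 or 3. The fluid domain is connected. Court showed that, for small data, the solid can bring this system to rest at any exponential rate by changing its shape. We ask how much work this requires. Take any initial velocity of finite energy, any $L^2$-continuous path of incompressible velocity fields starting from it, and any continuous nondecreasing function vanishing at $0$. We construct a smooth deformation and a weak solution of the nonlinear system whose velocity and cumulated dissipation stay arbitrarily close to this path and to this function. In particular the solid can stabilize the system while recovering almost all the initial kinetic energy. It can also keep the flow near its initial value forever, with arbitrarily small total dissipation. Neither statement holds in general for the linearized system. No bound is imposed on the strain or the area of the solid and, as in Court's model, the solid has no internal losses.

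## 1. Introduction

A solid swimming in a closed container can use its changes of shape to stop the viscous fluid around it. Court proved that every exponential decay rate can be achieved, first for the linearized system [2] and then for the nonlinear system with small data [3]. This article deals with the energy that such an action requires.

### 1.1. Presentation of the model

Let $d\in\{2,3\}$. The container $\mathcal O\subset\mathbb R^d$ and the initial solid $\mathcal S$ are nonempty bounded connected open sets of class $C^\infty$, with $\overline{\mathcal S}\subset\mathcal O$. We assume that $\mathcal F=\mathcal O\setminus\overline{\mathcal S}$ is connected, and we put the origin at the barycenter of $\mathcal S$. The fluid has density $1$ and viscosity $\nu>0$. The solid has constant density $\rho_{\mathcal S}>0$ and moves according to
$$X_{\mathcal S}(y,t)=h(t)+\mathbf R(t)X^*(y,t),\qquad \mathcal S(t)=X_{\mathcal S}(\mathcal S,t),\qquad \mathcal F(t)=\mathcal O\setminus\overline{\mathcal S(t)}.$$
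The center of mass $h$ and the rotation $\mathbf R$ are unknown, and the deformation $X^*$ is the control. With $Du=\frac12(\nabla u+\nabla u^T)$ and $\sigma=2\nu Du-p\,\mathrm{Id}$, the equations of [2] are
$$\partial_tu+(u\cdot\nabla)u=\operatorname{div}\sigma,\qquad \operatorname{div}u=0\qquad\text{in }\mathcal F(t),\tag{1}$$
$$u=0\ \text{ on }\partial\mathcal O,\qquad u(X_{\mathcal S}(y,t),t)=\partial_tX_{\mathcal S}(y,t)\ \text{ for }y\in\partial\mathcal S,\tag{2}$$
$$\rho_{\mathcal S}|\mathcal S|\,h''=-\int_{\partial\mathcal S(t)}\sigma n,\qquad (I\omega)'=-\int_{\partial\mathcal S(t)}(x-h)\wedge\sigma n.\tag{3}$$
Here $n$ points out of the fluid, $\omega$ is the angular velocity of $\mathbf R$, and $I(t)$ is the inertia matrix.

We call $X^*$ *admissible* if it is $C^\infty$, if $X^*(\cdot,0)=\mathrm{Id}$, and if each $X^*(\cdot,t)$ is an embedding of $\overline{\mathcal S}$ with
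$$\det\nabla X^*=1,\qquad \int_{\mathcal S}X^*\,dy=0,\qquad \int_{\mathcal S}X^*\wedge\partial_tX^*\,dy=0 .$$
These conditions imply the hypotheses H1–H4 of [2]. The last two express self-propulsion.

We extend $u$ to $\mathcal S(t)$ by the velocity of the solid, and we write $\rho$ for the density in $\mathcal O$. Let $L^2_\sigma$ be the closure in $L^2(\mathcal O)$ of the smooth compactly supported divergence-free fields, with norm $\|\cdot\|$. The initial velocity $u_0$ is taken in
$$\mathbf H(\mathcal S)=\{v\in L^2_\sigma:\ v\text{ is a rigid velocity field in }\mathcal S\}.$$

### 1.2. The energy balance and the linearized problem

The kinetic energy and the cumulated viscous dissipation are
$$E(t)=\frac12\int_{\mathcal O}\rho|u|^2,\qquad \mathcal D(t)=2\nu\int_0^t\!\!\int_{\mathcal F(s)}|Du|^2 .$$
The net work supplied by the solid goes into its own kinetic energy and into the fluid:
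$$A(t)=\Big[\frac12\int_{\mathcal S(s)}\rho_{\mathcal S}|u|^2\Big]_0^t+\int_0^t\!\!\int_{\partial\mathcal S(s)}u\cdot\sigma n.\tag{4}$$
It is negative when the solid has gained energy. We call
$$L(t)=A(t)+E(0)-E(t)$$
the *loss*. For smooth solutions $L=\mathcal D$. For the weak solutions of Section 2 the work is still defined and $L\ge\mathcal D$, so an upper bound on $L$ also controls any energy defect.

Our question is the following. *How much energy must be lost in order to impose a given evolution on the fluid? In particular, how much of $E(0)$ can the solid recover while it stabilizes the system?*

The linearized system of [2] is posed in the fixed domain $\mathcal F$, and it suggests a pessimistic answer. Whatever the control, maintaining a flow dissipates energy at a positive rate. There are also initial data of which only an arbitrarily small fraction of the energy can be recovered (Proposition 3.1).

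### 1.3. The main result and the strategy

For the nonlinear system, the flow and the loss can be prescribed independently of each other, up to an arbitrarily small error.

**Theorem 1.1.** *Let $u_0\in\mathbf H(\mathcal S)$, and let $U\in C([0,\infty);L^2_\sigma)$ satisfy $U(0)=u_0$. Let $Q$ be continuous and nondecreasing on $[0,\infty)$, with $Q(0)=0$. For all $\varepsilon>0$ and $\lambda\ge0$ there exist an admissible deformation with $\partial_tX^*(\cdot,0)=0$, and a global weak solution of (1)–(3) with initial velocity $u_0$ and without contact with $\partial\mathcal O$, such that for all $t\ge0$*
$$\|u(t)-U(t)\|\le\varepsilon e^{-\lambda t},\qquad Q(t)-\varepsilon\le\mathcal D(t)\le L(t)\le Q(t)+\varepsilon .$$

The assumptions on $Q$ are necessary, because $\mathcal D$ is continuous, nondecreasing and zero at $t=0$. The main case is $Q=0$.

**Corollary 1.2.** *Let $u_0\in\mathbf H(\mathcal S)$ and $\varepsilon>0$. Each of the following behaviors is achieved by some admissible deformation and some global weak solution starting from $u_0$.*

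1. *Given $\lambda>0$, we have $\|u(t)\|\le(\|u_0\|+\varepsilon)e^{-\lambda t}$ and $\limsup_{t\to\infty}A(t)\le-E(0)+\varepsilon$.*
2. *For all $t\ge 0$, we have $\|u(t)-u_0\|\le\varepsilon$ and $L(t)\le\varepsilon$.*
3. *Assume that $\rho_{\mathcal S}=1$, and let $U$ be as in Theorem 1.1 with $\|U(t)\|$ nonincreasing. For all $t\ge0$, we have $\|u(t)-U(t)\|\le\varepsilon$ and $|A(t)|\le\varepsilon$.*

Item 1 is optimal, since $A\ge-E(0)$ for every solution. In item 3 one may take for $U$ an energy-conserving solution of the Euler equations. A fluid of fixed viscosity then moves almost like a perfect fluid, with almost no work.

The energy can also be recovered in any given time, by a stroke that restores the original shape.

**Theorem 1.3.** *Let $u_0\in\mathbf H(\mathcal S)$ and $T,\varepsilon>0$. There is an admissible deformation on $[0,T]$, constant in time near $T$, such that the set $X^*(\mathcal S,T)$ is congruent to $\mathcal S$ and the following holds. Weak solutions starting from $u_0$ exist on $[0,T]$, and all of them satisfy $E(T)\le\varepsilon$ and $A(T)\le-E(0)+\varepsilon$.*

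The proof has a kinematic part and a dynamic part.

In the kinematic part we ignore the equations of motion and modify a given velocity field. The solid grows a thin flat plate through each of many small balls of fluid, which costs almost nothing because the edge of a plate has zero capacity. The two faces of each plate then slide in opposite directions, so that a part of the shear occurs inside the solid. Finally the plates are withdrawn. This removes a fixed fraction of the dissipation and hardly changes the velocity in $L^2$, so it can be iterated.

In the dynamic part the solid spreads a much finer web through the container, which forces the fluid to follow the modified field. The web must come close to the wall, while its position is an unknown of the problem. We exclude collisions by means of the incompressibility of the fluid.

To our knowledge this question has not been studied. The closest results are those of Court [2, 3], which do not address the work. Existence for prescribed deformations is treated in [13, 12]. Global controllability of the Navier–Stokes equations with no-slip walls was recently obtained in [5, 8], with interior forces or boundary controls. There the fluid domain is fixed, so the dissipation is lower semicontinuous for $L^2$ convergence and Theorem 1.1 can have no analogue. For Stokes swimmers, the least dissipation at given shape and speed is computed in [11], and slender swimmers of unbounded efficiency are exhibited in [7]. These two works concern locomotion, whereas we prescribe the motion of the whole fluid.

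Several ideas come from other subjects. Cheap motions along thin sets underlie the vanishing of geodesic distances in [9, 6]. Concentrating a gradient on a small set recalls Alberti's theorem [1], and removing a fixed fraction of an error at each step follows Nash [10]. The inequality satisfied by the web is a variant of the Poincaré inequality for porous media [14].

The deformations that we construct have no uniform bound on their strain or area as $\varepsilon\to0$. The results say that a positive lower bound on the loss requires such a constraint, or a dissipation inside the solid.

### 1.4. Plan

Section 2 defines weak solutions and proves their existence. Section 3 treats the linearized system. The kinematic and dynamic parts occupy Sections 4 and 5, and they are combined in Section 6. The construction of the plates is postponed to Section 7.

## 2. Definitions and notation

Fields in $H^1_0(\mathcal O)$ are extended by zero. Those which are divergence-free satisfy $2\|Dv\|^2=\|\nabla v\|^2$. Let $\mathcal R$ be the finite-dimensional space of rigid velocity fields. There is a constant $C$ such that
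$$|r|\le C\|r\|_{L^2(\Sigma)}\qquad\text{for all }r\in\mathcal R\text{ and all }\Sigma\subset\mathcal O\text{ with }|\Sigma|=|\mathcal S|.\tag{5}$$
Indeed the measure of $\{x\in\mathcal O:|r(x)|<\kappa\}$ tends to $0$ with $\kappa$, uniformly for $|r|=1$.

For a diffeomorphism $\Lambda$ we set $\Lambda_*Z=(\nabla\Lambda\,Z)\circ\Lambda^{-1}$. If $\Theta_t$ and $P_t$ are the flows of $W$ and $Z$, then $\Theta_t\circ P_t$ is the flow of $W+(\Theta_t)_*Z$.

If $Y$ is divergence-free and compactly supported in $\mathcal O$, with flow $(\Phi_s)_{0\le s\le1}$, then $\|\Phi_s-\mathrm{Id}\|\le\sup_s\|Y(s)\|$. Approximating $\mathbf 1_\Sigma$ by Lipschitz functions, we deduce that for a fixed measurable set $\Sigma\subset\mathcal O$
$$\sup_s|\Phi_s(\Sigma)\,\triangle\,\Sigma|\to0\qquad\text{as }\ \sup_s\|Y(s)\|\to0.\tag{6}$$

### 2.1. Deformations generated by a vector field

Let $W(x,t)$ be smooth and divergence-free on $\mathbb R^d$, with compact support locally uniformly in time, and let $\Theta_t$ be its flow. Let $c(t)$ be the barycenter of $\Theta_t(\mathcal S)$, and put $X^0=\Theta_t-c$. Since the inertia matrix is invertible, the equation
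$$\int_{\mathcal S}X^0\wedge(\partial_tX^0+\omega^*\wedge X^0)\,dy=0$$
defines $\omega^*(t)$. Let $\mathbf R^*$ solve $(\mathbf R^*)'=\mathbf R^*(\omega^*\wedge\cdot)$ with $\mathbf R^*(0)=\mathrm{Id}$. Then $X^*=\mathbf R^*X^0$ is admissible. If $W(0)$ is rigid in $\mathcal S$, then $\partial_tX^*(\cdot,0)=0$. All our deformations are of this form.

Since $X^*(\cdot,t)$ and $\Theta_t$ differ by a known rigid displacement, we can write $X_{\mathcal S}=g(t)\circ\Theta_t$. The unknown $g(t)$ is a rigid displacement with $g(0)=\mathrm{Id}$. We set
$$r=\partial_tg\circ g^{-1}\in\mathcal R,\qquad w=g_*W,\qquad v=u-w,\qquad D_t=\partial_t+u\cdot\nabla .$$
Then $v=r$ in $\mathcal S(t)$, we have $\partial_t\rho+\operatorname{div}(\rho u)=0$, and
$$D_tw=g_*\partial_tW+(\nabla r)w+\big((w+v-r)\cdot\nabla\big)w.\tag{7}$$

We denote by $\mathcal W_T$ the set of such fields $W$ on $[0,T]$ which are supported in a compact subset of $\mathcal O$. For $W\in\mathcal W_T$ we set
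$$\mathcal S_W(t)=\Theta_t(\mathcal S),\qquad\mathcal F_W(t)=\Theta_t(\mathcal F),\qquad \mathcal D_W(t)=2\nu\int_0^t\!\!\int_{\mathcal F_W(s)}|DW|^2 .$$
We write $W'\sim W$ if $W'=W$ for $t$ near $0$ and near $T$, and $\mathcal S_{W'}(T)=\mathcal S_W(T)$.

### 2.2. Weak solutions

For a smooth solution, (3) shows that the rigid part $r$ of the velocity of the solid does not contribute to (4). Integrating (1) against $w$, we then obtain
$$A(t)=\Big[\int_{\mathcal O}\rho u\cdot w\Big]_0^t-\int_0^t\!\!\int_{\mathcal O}\rho u\cdot D_tw+2\nu\int_0^t\!\!\int_{\mathcal F(s)}Du:Dw .$$
This formula makes sense at the energy level, and we take it as the definition of $A$.

**Definition 2.1.** A *weak solution* associated with $W$ is a pair $(g,u)$ with the following properties on each compact time interval.

- The map $g$ is Lipschitz. The sets $\overline{\mathcal S(t)}$ and $\operatorname{supp}w(t)$ stay in a compact subset of $\mathcal O$.
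- The field $v$ is weakly continuous in $L^2_\sigma$, belongs to $L^2(H^1_0)$, and equals $r$ in $\mathcal S(t)$. Moreover $u(0)=u_0$.
- For every Lipschitz divergence-free field $\varphi(x,t)$ which vanishes on $\partial\mathcal O$ and is rigid in $\mathcal S(t)$,
$$\Big[\int_{\mathcal O}\rho u\cdot\varphi\Big]_0^t=\int_0^t\!\!\int_{\mathcal O}\big(\rho u\cdot D_t\varphi-2\nu Du:D\varphi\big).$$
- For $s=0$ and for almost every $s$, we have $L(t)-L(s)\ge\mathcal D(t)-\mathcal D(s)$ for all $t\ge s$.

Put
$$e=\frac12\int_{\mathcal O}\rho|v|^2,\qquad J_1=\int_{\mathcal O}\rho\,v\cdot D_tw,\qquad J_2=2\nu\int_{\mathcal O}Dw:Dv .$$
We have $u\cdot w-\frac12|u|^2=\frac12|w|^2-\frac12|v|^2$ and $\frac{d}{dt}\frac12\int\rho|w|^2=\int\rho\,w\cdot D_tw$. As $Dv=0$ in $\mathcal S(t)$, it follows that
$$L(t)=2\nu\int_0^t\!\!\int_{\mathcal F(s)}|Dw|^2+e(0)-e(t)+\int_0^t(J_2-J_1),\tag{8}$$
$$\mathcal D(t)=2\nu\int_0^t\!\!\int_{\mathcal F(s)}|Dw|^2+\int_0^t\big(2J_2+\nu\|\nabla v\|^2\big).\tag{9}$$
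The last condition of Definition 2.1 is therefore the energy inequality
$$e(t)+\nu\int_s^t\|\nabla v\|^2\le e(s)-\int_s^t(J_1+J_2).\tag{10}$$
By (5), (7) and an integration by parts in $J_2$, we also have
$$|J_1|+|J_2|\le C_W(\|v\|+\|v\|^2).\tag{11}$$

The next result is of a known type, see [12]. We include a proof because we need (10) in this precise form.

**Proposition 2.2.** *Let $W\in\mathcal W_T$ and $u_0\in W(0)+\mathbf H(\mathcal S)$. Let $K\subset\mathcal O$ be a compact set containing $\overline{\mathcal S}$ and the support of $W$. There is a weak solution with $g(t)K\subset\mathcal O$, defined either on $[0,T]$, or on an interval $[0,t_*)$ such that $\liminf_{t\to t_*}\operatorname{dist}(g(t)K,\partial\mathcal O)=0$.*

*Proof.* It suffices to construct a solution for a time bounded below in terms of $W$, $\|v(0)\|$ and $\operatorname{dist}(K,\partial\mathcal O)$. Indeed (10) and (11) keep $\|v\|$ bounded, and we can restart at a time $t_1$ with the solid $\mathcal S(t_1)$ and the field $g(t_1)_*W$.

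By cutting off a vector potential, choose divergence-free fields $\xi_r\in C_c^\infty(\mathcal O)$, linear in $r\in\mathcal R$, which equal $r$ within distance $\frac12\operatorname{dist}(K,\partial\mathcal O)$ of $K$. For $g$ near the identity, let $\Lambda(t,g)$ be $\Theta_t$ followed by the time-one flow of $\xi_{\log g}$. This is a volume-preserving diffeomorphism of $\mathcal O$, equal to $g\circ\Theta_t$ on $\mathcal S$. Hence
$$(r,\psi)\longmapsto\xi_r+\Lambda(t,g)_*\psi\tag{12}$$
parametrizes the divergence-free fields of $H^1_0(\mathcal O)$ which are rigid in $g\Theta_t(\mathcal S)$, when $\psi$ ranges over the divergence-free fields of $H^1_0(\mathcal F)$.

Let $V_m(t,g)$ be the space obtained by restricting $\psi$ to the span of the first $m$ Stokes eigenfunctions of $\mathcal F$. Its elements are Lipschitz. We look for $g_m$ and $u_m=(g_m)_*W+v_m$, with $v_m\in V_m(t,g_m)$, such that $\partial_tg_m=r_m\circ g_m$ and
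$$\int_{\mathcal O}\rho_m\big(\partial_tu_m+(u_m\cdot\nabla)u_m\big)\cdot\varphi+2\nu\int_{\mathcal O}Du_m:D\varphi=0\qquad\text{for all }\varphi\in V_m(t,g_m).$$
The value $v_m(0)$ is the $\rho$-orthogonal projection of $v(0)$. This is a smooth differential system. Taking $\varphi=v_m$ gives (10) with equality. By (11) and (5), $v_m$ is bounded in $L^\infty(L^2)\cap L^2(H^1_0)$ and $g_m$ is uniformly Lipschitz. Thus $g_m$ remains near the identity for a time of the required kind, and a subsequence converges uniformly.

For each basis element $\varphi_j$, the functions $t\mapsto\int\rho_mv_m\cdot\varphi_j(t,g_m)$ are bounded in $H^1$. In the coordinates (12), the mass operator is coercive on $L^2$ and depends continuously, in norm, on $(t,g)$. Along a subsequence, the coordinates of $v_m(t)$ therefore converge weakly in $L^2$ for every $t$. Together with the bound in $L^2(H^1)$, this gives strong convergence in $L^2(L^2)$, by Friedrichs' inequality.

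We can now pass to the limit. We obtain (10) for $s=0$ and almost every $s$, and the weak formulation for finite combinations of the $\varphi_j$ with Lipschitz coefficients. For a general test field, the eigenfunction expansion of its coordinate $\psi$ converges in $H^1(L^2)\cap L^4(H^1)$. This is enough, because $u\otimes u\in L^{4/3}(L^2)$. ∎

## 3. The linearized system: Lower bounds for the dissipation

Whatever the control, the fluid velocity in the linearized system of [2] satisfies
$$\partial_tU-\nu\Delta U+\nabla P=0,\quad\operatorname{div}U=0\quad\text{in }\mathcal F\times(0,\infty),\qquad U=0\ \text{ on }\partial\mathcal O.\tag{13}$$
We consider solutions which are weakly continuous in $L^2(\mathcal F)$ and belong to $L^2_{loc}([0,\infty);H^1(\mathcal F))$. We put $\mathcal D_{\rm lin}=2\nu\int_0^\infty\!\int_{\mathcal F}|DU|^2$.

**Proposition 3.1.** *There are constants $c,C>0$ such that every solution of (13) satisfies $\mathcal D_{\rm lin}\ge c\int_0^\infty\|U\|^2_{H^1(\mathcal F)}$. Moreover there are nonzero divergence-free fields $u^k\in C_c^\infty(\mathcal F)$, $k\geq 1$, such that every solution with $U(0)=u^k$ satisfies*
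$$\mathcal D_{\rm lin}\ge(1-C/k)\,\tfrac12\|u^k\|^2 .$$

*Proof.* The first assertion is the Korn–Poincaré inequality in the connected domain $\mathcal F$.

For the second one, fix a nonzero $\chi\in C_c^\infty(\mathcal F)$ and set $u^k=k^{-1}(\mathbf e_1\partial_2-\mathbf e_2\partial_1)(\chi\sin kx_1)$. The energy $E_k=\frac12\|u^k\|^2$ has a positive limit. The field $f^k=-\Delta u^k-k^2u^k$ consists of first derivatives of a uniformly bounded function supported in $\operatorname{supp}\chi$. Hence $|\int f^k\cdot\varphi|\le C\|\nabla\varphi\|_{L^2(\mathcal F)}$ for all $\varphi\in H^1(\mathcal F)$. In particular $V=e^{-\nu k^2t}u^k$ satisfies $2\nu\int_0^\infty\|DV\|^2\le E_k+C/k$.

We may assume that $\mathcal D_{\rm lin}<\infty$. Testing (13) with $V$ and using the first assertion, we get
$$2E_k=\int_0^\infty\!\!\int_{\mathcal F}\big(4\nu\,DU:DV-\nu e^{-\nu k^2t}\,U\cdot f^k\big)\le2\,\mathcal D_{\rm lin}^{1/2}\big(E_k^{1/2}+C/k\big).$$
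The result follows. ∎

## 4. Kinematics: Definition of a field with prescribed dissipation

**Theorem 4.1.** *Let $W\in\mathcal W_T$ and $\delta>0$. Let $Q$ be continuous and nondecreasing on $[0,T]$, with $Q(0)=0$. There is $W'\in\mathcal W_T$ such that $W'\sim W$ and, for all $t\in[0,T]$,*
$$\|W'(t)-W(t)\|\le\delta,\qquad|\mathcal D_{W'}(t)-Q(t)|\le\delta .$$

### 4.1. Sliding along a plate

Given a closed ball $B$ and a hyperplane $\Pi$ through its center, we consider the plate
$$B^\mu=\{x\in B:\operatorname{dist}(x,\Pi)<\mu\}.$$

**Lemma 4.2.** *There are $c_0,\mu_0\in(0,1)$ and $C$, depending only on $d$, with the following property. Let $M$ be a traceless symmetric matrix and $B$ a closed ball of radius $\varrho$. There is a hyperplane $\Pi$ such that, for each $\mu\in(0,\mu_0\varrho]$, some smooth divergence-free field $Z$ supported in the interior of $B$ satisfies:*

- *the flow of $Z$ preserves $B^\mu$;*
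- *$|Z|\le C\varrho|M|$ in $B$, and $|\nabla Z|\le C|M|$ in $B\setminus B^\mu$;*
- *$\int_{B\setminus B^\mu}|M+DZ|^2\le(1-c_0)|B|\,|M|^2$.*

*Proof.* The case $M=0$ is trivial. By scaling we may assume that $B$ is the unit ball and $|M|=1$. Let $f_\pm$ be unit eigenvectors for the largest and smallest eigenvalues $m_\pm$ of $M$. Choose orthonormal coordinates with $\mathbf e_1=(f_++f_-)/\sqrt2$ and $\mathbf e_d=(f_+-f_-)/\sqrt2$. Since $M$ is traceless,
$$M_{1d}=\frac{m_+-m_-}2\ge\frac1{2\sqrt d}.$$

Take $\Pi=\{x_d=0\}$. Fix a smooth $\chi\ge0$ supported in the interior of $B$ with $\int_\Pi\chi=1$, and a smooth function $\phi$ with $\phi(s)=|s|$ for $|s|\ge\frac12$. Set
$$\psi_\mu=\chi(x)\big(\mu\phi(x_d/\mu)-\mu\big),\qquad Z_\mu=\partial_d\psi_\mu\,\mathbf e_1-\partial_1\psi_\mu\,\mathbf e_d .$$
The function $\psi_\mu$ vanishes on $\{x_d=\pm\mu\}$, so $Z_\mu$ is tangent to these hyperplanes. The field $Z_\mu$ is bounded, and its gradient is bounded outside $B^\mu$, uniformly in $\mu$.

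Let $Z_0$ be associated in the same way with $\psi_0=\chi|x_d|$. Outside $B^\mu$ we have $\nabla Z_\mu=\nabla Z_0+O(\mu)$. The field $Z_0$ jumps by $2\chi\mathbf e_1$ across $\Pi$, so $\int_{B\setminus\Pi}\nabla Z_0=-2\,\mathbf e_1\otimes\mathbf e_d$. Hence, for $0<\kappa\le1$,
$$\int_{B\setminus B^\mu}|M+\kappa DZ_\mu|^2=|B|-4\kappa M_{1d}+\kappa^2\int_{B\setminus\Pi}|DZ_0|^2+O(\mu).$$
We fix $\kappa$ small, then $\mu_0$ small, and we take $Z=\kappa Z_\mu$. ∎

The solid can create such plates while hardly straining the fluid. The following result is proved in Section 7.

**Proposition 4.3.** *Let $\Sigma$ be a nonempty smooth open set with $\overline\Sigma\subset\mathcal O$, such that $G=\mathcal O\setminus\overline\Sigma$ is connected. Let $B_1,\dots,B_N\subset G$ be disjoint closed balls, each with a hyperplane through its center. For every $\delta>0$ there are numbers $\mu_j\in(0,\delta)$ and a divergence-free field $Y\in C_c^\infty(\mathcal O\times(0,1))$, with flow $\Phi_s$, such that*
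$$\Phi_1(\Sigma)\cap B_j=B_j^{\mu_j}\quad\text{for all }j,\qquad\sup_s\Big(\|Y(s)\|+\|\nabla Y(s)\|_{L^2(\Phi_s(G))}\Big)\le\delta .$$

### 4.2. Removing a fixed fraction of the dissipation

**Lemma 4.4.** *For all $W\in\mathcal W_T$ and $\delta>0$ there is $W'\in\mathcal W_T$ with $W'\sim W$ and*
$$\sup_t\|W'(t)-W(t)\|\le\delta,\qquad\mathcal D_{W'}(T)\le(1-c_0)\mathcal D_W(T)+\delta .$$

*Proof.* Divide $[0,T]$ into intervals of equal length $\tau<1$. In this proof $C$ does not depend on $\tau$. We modify $W$ in the interior of each interval, without changing the set occupied by the solid at its end. The intervals can thus be treated independently.

Let $I=[t_0,t_0+\tau]$ be one of them, and set
$$\Sigma=\mathcal S_W(t_0),\qquad G=\mathcal F_W(t_0),\qquad M(x)=DW(x,t_0),\qquad\Psi_t=\Theta_t\circ\Theta_{t_0}^{-1}.$$
We look for $W'=W+(\Psi_t)_*Z$, where $Z$ is divergence-free and has a flow $P_t$ with $P_{t_0}=\mathrm{Id}$. Then $\mathcal F_{W'}(t)=\Psi_tP_t(G)$. Since $\|\Psi_t-\mathrm{Id}\|_{C^2}\le C\tau$, the change of variables $\Psi_t$ gives
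$$\Big|\int_{\mathcal F_{W'}(t)}|DW'|^2-\int_{P_t(G)}|M+DZ|^2\Big|\le C\tau\Big(1+\|Z\|^2_{H^1(P_t(G))}\Big).\tag{14}$$

By Vitali's theorem, finitely many disjoint closed balls $B_j\subset G$, with centers $x_j$ and radii $\varrho_j\le\tau$, cover $G$ up to a set of measure at most $\tau$. Lemma 4.2, applied to $M(x_j)$, selects a hyperplane in each of them. Proposition 4.3 and (6) provide a field $Y$ for which
$$\mu_j\le\mu_0\varrho_j,\qquad|\Phi_1(G)\setminus G|\le\tau,\qquad\|Y(s)\|+\|\nabla Y(s)\|_{L^2(\Phi_s(G))}\le\tau^3 .$$
Let $Z^*$ be the sum of the fields given by Lemma 4.2 for these $\mu_j$. Its flow preserves $\Phi_1(\Sigma)$. Since $M=M(x_j)+O(\tau)$ in $B_j$, and $|\Phi_1(G)\setminus\bigcup B_j|\le2\tau$, we have
$$\int_{\Phi_1(G)}|M+DZ^*|^2\le(1-c_0)\int_G|M|^2+C\tau.\tag{15}$$

We define $Z$ in three phases.

- On the first subinterval of length $\tau^2/4$, the plates grow: $Z(t)=4\tau^{-2}Y\big(4(t-t_0)/\tau^2\big)$.
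- On the last subinterval of length $\tau^2/4$, they are withdrawn: $Z(t)=-4\tau^{-2}Y\big(4(t_0+\tau-t)/\tau^2\big)$.
- In between, $Z=\theta(t)Z^*$. Here $0\le\theta\le1$ is smooth, compactly supported in this middle phase, and equal to $1$ on $[t_0+\tau^2/2,\ t_0+\tau-\tau^2/2]$.

The set $P_t(\Sigma)$ runs through the sets $\Phi_s(\Sigma)$, remains equal to $\Phi_1(\Sigma)$, and then runs back to $\Sigma$. At all times $\|Z\|\le C\tau$ and $\|Z\|_{H^1(P_t(G))}\le C$.

When $\theta=1$ we use (14), (15), and (14) with $Z=0$. The remaining times have measure at most $\tau^2$, and there (14) bounds the integrand by $C$. Thus
$$\int_I\int_{\mathcal F_{W'}(t)}|DW'|^2\le(1-c_0)\int_I\int_{\mathcal F_W(t)}|DW|^2+C\tau^2 .$$
We sum over the $T/\tau$ intervals and choose $\tau$ small. ∎

### 4.3. Proof of Theorem 4.1

Apply Lemma 4.4 repeatedly, with tolerances whose sum is less than $\delta/8$. The constant $c_0$ is the same at each step. After finitely many steps we obtain $W_1\sim W$ with $\sup_t\|W_1-W\|\le\delta/4$ and $\mathcal D_{W_1}(T)\le\delta/4$.

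It remains to add the prescribed dissipation. Choose $\alpha\in C_c^\infty(0,T)$ such that $|\int_0^t\alpha^2-Q(t)|\le\delta/4$ for all $t$. Let $\gamma(t)$ be a trajectory of $W_1$ starting in $\mathcal F$. Let $Z\in C_c^\infty(\mathbb R^d)$ be divergence-free, with $2\nu\int|DZ|^2=1$. Set
$$W'(x,t)=W_1(x,t)+\alpha(t)\,k^{d/2-1}Z\big(k(x-\gamma(t))\big).$$
For large $k$ the added term is supported in $\mathcal F_{W_1}(t)$, so the motion of the solid is unchanged. Its $L^2$ norm is $O(1/k)$. After an integration by parts in the cross term, we find $\mathcal D_{W'}(t)=\mathcal D_{W_1}(t)+\int_0^t\alpha^2+O(1/k)$. It suffices to take $k$ large. ∎

## 5. Dynamics: Realization of a field by the self-propelled solid

Let $\mathsf d$ be the signed distance to $\partial\mathcal O$, positive inside, and let $\mathcal O_a=\{\mathsf d>a\}$ for $a\in\mathbb R$.

### 5.1. Spreading a web

**Lemma 5.1.** *There is a constant $C$ such that, for all small $\varepsilon>0$ and all $\delta>0$, some divergence-free field $Y\in C_c^\infty(\mathcal O_\varepsilon\times(0,1))$, with flow $\Phi_s$, satisfies*
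$$\sup_s\big(\|Y(s)\|_{H^1}+\|\partial_sY(s)\|\big)\le\delta$$
*and*
$$\|f\|_{L^2(\mathcal O_{-2\varepsilon})}\le C\varepsilon\|\nabla f\|_{L^2(\mathcal O_{-1})}\quad\text{for all }f\in H^1_{loc}(\mathbb R^d)\text{ vanishing in }\Phi_1(\mathcal S).\tag{16}$$

*Proof.* **Step 1: Moving a set of codimension two.** Let $\Gamma$ be the origin if $d=2$, and a unit circle centered at the origin if $d=3$. We claim that for every $\delta'>0$ there are divergence-free fields $Y_{\mathbf c}\in C_c^\infty(B(0,2))$, linear in $\mathbf c\in\mathbb R^d$, with
$$Y_{\mathbf c}=\mathbf c\ \text{ on }\Gamma,\qquad\|Y_{\mathbf c}\|_{H^1}\le\delta'|\mathbf c| .$$

If $d=2$, put $\mathbf a=c_1x_2-c_2x_1$. If $d=3$, let $\pi x$ be the point of $\Gamma$ nearest to $x$, let $\mathbf t$ be the unit tangent there, and put near $\Gamma$
$$\mathbf b=\mathbf c-\tfrac12(\mathbf c\cdot\mathbf t)\mathbf t,\qquad\mathbf a=\mathbf b\wedge(x-\pi x).$$
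In both cases $\mathbf a=0$ and $\operatorname{curl}\mathbf a=\mathbf c$ on $\Gamma$. For $d=3$ this follows from $\nabla(x-\pi x)=\mathrm{Id}-\mathbf t\otimes\mathbf t$ on $\Gamma$, which gives $\operatorname{curl}\mathbf a=\mathbf b+(\mathbf b\cdot\mathbf t)\mathbf t$ there.

Let $\varrho=\operatorname{dist}(x,\Gamma)$. Let $\chi(\varrho)$ be a logarithmic cutoff, equal to $1$ for $\varrho\le\kappa^2$ and to $0$ for $\varrho\ge\kappa$, with $|\chi^{(j)}|\le C\varrho^{-j}/|\log\kappa|$ for $j=1,2$. Since $|\mathbf a|\le C|\mathbf c|\varrho$, the field $Y_{\mathbf c}=\operatorname{curl}(\chi\mathbf a)$ satisfies $\|Y_{\mathbf c}\|^2_{H^1}\le C|\mathbf c|^2/|\log\kappa|$. This proves the claim.

**Step 2: Definition of $Y$.** Let $z_1,\dots,z_N$ be the points of $\varepsilon\mathbb Z^d\cap\mathcal O_{3\varepsilon}$, and fix a ball $B\subset\mathcal S$. Since $N\le C\varepsilon^{-d}$, there is an integer $q$, independent of $\varepsilon$, such that we can choose distinct points
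$$y_1,\dots,y_N\in\tfrac\varepsilon q\big(\mathbb Z^d+(\tfrac12,\dots,\tfrac12)\big)\qquad\text{with }B(y_j,\varepsilon/q)\subset B .$$
Put $a=\varepsilon/(20q)$. The closed balls of radius $4a$ around these $2N$ points are disjoint and lie in $\mathcal O_{2\varepsilon}$, which is connected for small $\varepsilon$. So we can join $y_j$ to $z_j$ by a smooth path $\gamma_j$ in $\mathcal O_{2\varepsilon}$ which avoids the $2N-2$ other balls.

We run these paths one after another, each being stationary near its ends, and we set
$$Y(x,s)=Y_{\gamma_j'(s)}\big((x-\gamma_j(s))/a\big)$$
during the $j$-th run. This run carries $y_j+a\Gamma$ onto $z_j+a\Gamma$ and does not move the other copies of $a\Gamma$. The required bounds on $Y$ hold if $\delta'$ is small enough.

**Step 3: Proof of (16).** The set $N_j=\{x:\operatorname{dist}(x,z_j+a\Gamma)<a/2\}$ is foliated, outside its core $z_j+a\Gamma$, by circles which turn around this core. Each of these circles meets the open set $\Phi_1(B)$. If $d=2$, this is because $\Phi_1(B)$ is connected, contains $z_j$, and is too large in area to fit in $N_j$. If $d=3$, it is because the core is contractible in $\Phi_1(B)$ and is linked with the circle.

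The one-dimensional Poincaré inequality on almost every circle gives $\|f\|_{L^2(N_j)}\le C\varepsilon\|\nabla f\|_{L^2(N_j)}$. As $|N_j|\ge c\,\varepsilon^d$, the Poincaré–Wirtinger inequality then gives the same estimate on $B(z_j,8\varepsilon)$. These balls cover $\mathcal O_{-2\varepsilon}$, lie in $\mathcal O_{-1}$, and have bounded overlap. Summing over $j$ yields (16). ∎

### 5.2. The fluid follows the web

We put $C_0=\max(\rho_{\mathcal S},1/\rho_{\mathcal S})$.

**Theorem 5.2.** *Let $W\in\mathcal W_T$, $v_0\in\mathbf H(\mathcal S)$ and $\eta>0$. There is $\widetilde W\in\mathcal W_T$ with $\widetilde W\sim W$, for which weak solutions with initial velocity $W(0)+v_0$ exist on $[0,T]$. All of them satisfy, for $0\le t\le T$,*
$$\|u(t)-W(t)\|\le C_0\|v_0\|+\eta,\qquad|g(t)-\mathrm{Id}|\le\eta,\qquad\|v(T)\|\le\eta,\tag{17}$$
$$\mathcal D_W(t)-\eta\le\mathcal D(t)\le L(t)\le\mathcal D_W(t)+C_0\|v_0\|^2+\eta.\tag{18}$$

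*Proof.* Let $\varepsilon$ be so small that $\mathcal O_{3\varepsilon}$ contains $\overline{\mathcal S}$ and the support of $W$. The constants below may depend on $W$ and $v_0$, but not on $\varepsilon$.

Let $\varsigma:[0,T]\to[0,1]$ be smooth, equal to $0$ at both ends and to $1$ on $[\varepsilon^2,T-\varepsilon^2]$. With $Y$ and $\Phi$ given by Lemma 5.1, set
$$\widetilde W=W+Z,\qquad Z(t)=\varsigma'(t)\,(\Theta_t)_*Y(\varsigma(t)).$$
The flow of $\widetilde W$ is $\Theta_t\circ\Phi_{\varsigma(t)}$, so $\widetilde W\sim W$. Its support lies in $K=\overline{\mathcal O_\varepsilon}$. Using (6), we choose $\delta$ in Lemma 5.1 so small that at all times
$$\|Z\|_{H^1}+\|\partial_tZ\|+|\Phi_{\varsigma(t)}(\mathcal S)\,\triangle\,\mathcal S|\le\varepsilon.\tag{19}$$
Consider any weak solution associated with $\widetilde W$ on an interval $[0,T']\subset[0,T]$.

**Step 1: A uniform energy bound.** We insert $w=g_*W+z$, where $z=g_*Z$, into (7). The terms without $z$ are estimated as in (11). For the others we use (5), (19) and the embedding $H^1\subset L^4$. For instance,
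$$\int|v|^2|\nabla z|\le C\varepsilon\|\nabla v\|^2,\qquad\int|z||\nabla z||v|\le C\varepsilon^2\|\nabla v\|,\qquad\int|\nabla z||\nabla v|\le\varepsilon\|\nabla v\| .$$
Altogether,
$$|J_1|+|J_2|\le C(\|v\|+\|v\|^2)+C\varepsilon(\|\nabla v\|+\|\nabla v\|^2).\tag{20}$$
For small $\varepsilon$, inequality (10) and Gronwall's lemma give
$$\sup_{[0,T']}\|v\|^2+\int_0^{T'}\|\nabla v\|^2\le C.\tag{21}$$

**Step 2: Distance to the wall.** Let $m(t)=\max_{\partial\mathcal O}|r(t)\cdot n|$. Let $x$ be near $\partial\mathcal O$, with projection $\pi x$ on $\partial\mathcal O$. Since $r(x)-r(\pi x)$ is orthogonal to $x-\pi x$, we have $r(x)\cdot\nabla\mathsf d(x)=-r(\pi x)\cdot n(\pi x)$. Therefore
$$\Big|\frac d{dt}\mathsf d(g(t)y)\Big|\le m(t)$$
whenever $g(t)y$ lies in a fixed collar of $\partial\mathcal O$. Let $t_1\le T'$ be the largest time such that $\int_0^{t_1}m\le\varepsilon/2$. For $t\le t_1$ we get
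$$g(t)K\subset\overline{\mathcal O_{\varepsilon/2}},\qquad\mathcal O_{-\varepsilon}\subset g(t)\mathcal O_{-2\varepsilon}.\tag{22}$$

**Step 3: Effect of the web.** The diffeomorphisms $\Theta_t$ do not depend on $\varepsilon$, and they preserve $\mathcal O_{-2\varepsilon}$ and $\mathcal O_{-1}$. For almost every $t\le t_1$ in $[\varepsilon^2,T-\varepsilon^2]$, we apply (16) to $(v-r)\circ g\circ\Theta_t$. With (22) and (5), this gives
$$\|v-r\|_{L^2(\mathcal O_{-\varepsilon})}\le C\varepsilon(\|\nabla v\|+|r|)\le C\varepsilon\|\nabla v\|.\tag{23}$$
We draw two conclusions.

First, $v=0$ in the outer collar $\mathcal O_{-\varepsilon}\setminus\mathcal O$. The integral of $|r(x)|^2$ over this collar is at least $c\,\varepsilon|r|^2$, because no nonzero rigid field vanishes on $\partial\mathcal O$. Hence
$$|r|+\|v\|\le C\varepsilon^{1/2}\|\nabla v\|.\tag{24}$$

Second, $r-v$ is divergence-free in $\mathcal O$ and has normal trace $r\cdot n$. So $\|r\cdot n\|_{H^{-1/2}(\partial\mathcal O)}\le C\|r-v\|$. These traces form a finite-dimensional space, and therefore
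$$m\le C\varepsilon\|\nabla v\|.\tag{25}$$

**Step 4: Absence of collision.** The times not covered by Step 3 have measure at most $2\varepsilon^2$. So (21), (24) and (20) give
$$\int_0^{t_1}\|v\|^2\le C\varepsilon,\qquad\int_0^{t_1}(|J_1|+|J_2|)\le C\varepsilon^{1/2}.\tag{26}$$
If $t_1>\varepsilon^{1/2}$, the first bound provides a time $s\in(0,\varepsilon^{1/2})$ from which (10) holds and at which $e(s)\le C\varepsilon^{1/2}$. Then
$$e(t_1)+\nu\int_s^{t_1}\|\nabla v\|^2\le C\varepsilon^{1/2}.\tag{27}$$
The Cauchy–Schwarz inequality, with (21) on $[0,s]$ and (27) on $[s,t_1]$, yields $\int_0^{t_1}\|\nabla v\|\le C\varepsilon^{1/4}$. If $t_1\le\varepsilon^{1/2}$, the same bound follows from (21) alone.

We now use (25), and the bound $m\le C$ at the times not covered by Step 3:
$$\int_0^{t_1}m\le C\varepsilon^2+C\varepsilon^{5/4}<\varepsilon/2$$
for small $\varepsilon$. Hence $t_1=T'$. By (22) and Proposition 2.2, weak solutions exist on $[0,T]$. All of them satisfy (26) and (27) with $t_1=T$.

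**Step 5: Conclusion.** From (5), (10), (26) and (27) we obtain
$$|g(t)-\mathrm{Id}|\le C\varepsilon^{1/2},\qquad e(t)\le e(0)+C\varepsilon^{1/2},\qquad e(T)\le C\varepsilon^{1/2}.$$
Since $u-W=v+z+(g_*W-W)$, this proves (17) for small $\varepsilon$. By rigid invariance and (19),
$$\int_{\mathcal F(t)}|Dw|^2=\int_{\mathcal F_{\widetilde W}(t)}|DW+DZ|^2=\int_{\mathcal F_W(t)}|DW|^2+O(\varepsilon).$$
Together with (8), (9) and (26), this proves (18). ∎

## 6. Proof of the main results

Applying Theorem 4.1 and then Theorem 5.2, each with tolerance $\eta/2$, we obtain the following statement.

**Corollary 6.1.** *Theorem 5.2 remains true if $\mathcal D_W$ is replaced in (18) by any given continuous nondecreasing function $Q$ with $Q(0)=0$.*

We also use the fact that smooth compactly supported divergence-free fields which are rigid in $\mathcal S$ are dense in $\mathbf H(\mathcal S)$. Indeed, if $u_0=r$ in $\mathcal S$, then $u_0-\xi_r$ vanishes in $\mathcal S$ and has zero normal trace on $\partial\mathcal F$. It is therefore an $L^2$ limit of divergence-free fields of $C_c^\infty(\mathcal F)$.

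*Proof of Theorem 1.3.* Let $U_0$ be such an approximation of $u_0$. Take $W=\theta(t)U_0$, where $\theta(0)=1$, $\int_0^T\theta=0$, and $\theta=0$ near $T$. Then $\Theta_T=\mathrm{Id}$. Apply Corollary 6.1 with $Q=0$ and $v_0=u_0-U_0$. The resulting field vanishes near $T$ and its flow maps $\mathcal S$ onto itself at time $T$. We have $u(T)=v(T)$ and $A(T)=L(T)+E(T)-E(0)$. It suffices to take $\|v_0\|$ and $\eta$ small. ∎

*Proof of Theorem 1.1.* Choose a decreasing sequence $\eta_k>0$, $k\ge0$, such that
$$(C_0+3)\eta_k\le\varepsilon e^{-\lambda(k+1)},\qquad\sum_k(C_0\eta_k^2+\eta_k)\le\varepsilon .$$
A partition of unity in time gives a field $V$ which belongs to $\mathcal W_T$ for every $T$, is rigid in $\mathcal S$ at $t=0$, and satisfies $\|V-U\|\le\eta_k$ on $[k,k+1]$.

We construct the field $W$ and the solution by induction. Suppose that both are defined on $[0,k]$, with the following properties:

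- $\|v(k)\|\le\eta_k$;
- $W$ has a smooth extension to $[k,k+1]$ for which $V_k=g(k)_*W$ is compactly supported in $\mathcal O$ and satisfies $\|V_k-V\|\le\eta_k$ on this interval.

For $k=0$ this holds with $W=V$.

Let $V_k'=\theta V_k+(1-\theta)V$, where $0\le\theta(t)\le1$ equals $1$ near $k$ and $0$ near $k+1$. We apply Corollary 6.1 on $[k,k+1]$ to the solid $\mathcal S(k)$, the field $V_k'$, the datum $v(k)$ and the function $Q-Q(k)$, with a tolerance $\eta\le\eta_{k+1}$. This gives a field $\widetilde V$. We pick a corresponding solution and denote its rigid displacement by $\gamma(t)$, with $\gamma(k)=\mathrm{Id}$. On $[k,k+1]$ we set
$$W=(g(k)^{-1})_*\widetilde V,\qquad g(t)=\gamma(t)\circ g(k).$$
The field $W$ is smooth across $t=k$, because $\widetilde V=V_k$ near $k$. The two solutions join into a weak solution on $[0,k+1]$, and both $L$ and $\mathcal D$ add up.

Since $\widetilde V=V$ near $k+1$, we can extend $W$ to $[k+1,k+2]$ by $(g(k)^{-1})_*V$. Then $V_{k+1}=\gamma(k+1)_*V$. By (17), the induction hypothesis holds at rank $k+1$ if $\eta$ was chosen small enough, in terms of $V$ and $\eta_{k+1}$.

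On $[k,k+1]$ we have
$$\|u-U\|\le\|u-V_k'\|+\|V_k'-V\|+\|V-U\|\le(C_0+3)\eta_k\le\varepsilon e^{-\lambda t}.$$
This interval contributes an error of at most $C_0\eta_k^2+\eta_k$ to $\mathcal D$ and to $L$. The deformation associated with $W$ in Section 2.1 thus has all the required properties. ∎

*Proof of Corollary 1.2.* For item 1, take $U=e^{-\lambda t}u_0$ and $Q=0$, and use $A=L+E-E(0)$. For item 2, take $U=u_0$ and $Q=0$. For item 3, take $Q=\frac12(\|u_0\|^2-\|U\|^2)$. Since $\rho=1$, we have $A=L-Q+\frac12(\|u\|^2-\|U\|^2)$, which is uniformly small with the tolerance in Theorem 1.1. ∎

## 7. Growth of thin plates: Proof of Proposition 4.3

We first grow a thin finger out of a half-plane, and then transplant this model into $\mathcal O$. In the plane we write $p=(x,z)$ and $\nabla^\perp=(\partial_z,-\partial_x)$.

### 7.1. A stream function for a moving finger

Let $\mathcal T\subset\{x<0,\ |z|<1\}$ be a smooth convex open set containing $\{x\le-1,\ |z|<1\}$. Let $\kappa$ and $\beta$ be smooth functions such that $\kappa(z)=\operatorname{sign}z$ for $|z|\ge\frac12$, $\beta=1$ on $(-\infty,0]$ and $\beta=0$ on $[1,\infty)$. Put
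$$\vartheta(x,z)=\kappa(z)\,\beta\big(x/\sqrt{1+z^2}\big).$$
This function and its gradient are bounded. For $p\notin\mathcal T$ with $|p|\ge2$, we have $|\nabla^j\vartheta|\le C|p|^{-j}$ for $j=1,2$.

For $R$ large, let $\chi$ be a radial cutoff equal to $1$ for $|p|\le R$ and to $0$ for $|p|\ge R^2$, with $|\nabla^j\chi|\le C|p|^{-j}/\log R$ for $j=1,2$. Define
$$\psi=\chi z+(1-\chi)\vartheta .$$
On the rounded end of $\mathcal T$ we have $\chi=1$, and on its flat sides we have $\vartheta=z$. Moreover $\nabla^2(\chi z)$ is supported in $\{R\le|p|\le R^2\}$ and bounded by $C/(|p|\log R)$. Outside $\mathcal T$, the Hessian of $(1-\chi)\vartheta$ is supported in $\{|p|\ge R\}$ and bounded by $C|p|^{-2}$. Therefore
$$\psi=z\ \text{ on }\partial\mathcal T,\qquad\int_{\mathbb R^2\setminus\mathcal T}|\nabla^2\psi|^2\le\frac C{\log R}.\tag{28}$$

### 7.2. The planar model

Fix $a>0$, and let $\Omega=(-1,4)\times(-a,a)$. The solid is initially $H=\{x<0\}$ and the fluid is $\{x>0\}$. For small $\mu$ we construct a divergence-free field $Y^\flat\in C_c^\infty(\Omega\times(0,1))$, with flow $\Phi^\flat_s$, such that
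$$\Phi_1^\flat(H)\cap\{1\le x\le\tfrac52\}=\{1\le x\le\tfrac52,\ |z|<\mu\},\tag{29}$$
$$\limsup_{\mu\to0}\ \sup_s\Big(\|Y^\flat\|_{L^2(\Omega)}+\|(\nabla Y^\flat,\partial_sY^\flat)\|_{L^2(\Omega\setminus\Phi_s^\flat(H))}\Big)\le\frac C{\sqrt{\log R}}.\tag{30}$$
The constant $C$ is independent of $R$, while the constants in $O(\cdot)$ below may depend on $R$ and $a$. We write $\mathcal T_\ell=\mu\mathcal T+\ell\mathbf e_1$ and $n_0=R^2+2$.

**A short finger, for $0\le s\le\frac12$.** Start from $H\cup(\mathcal T+n_0\mathbf e_1)$. Fill in its two corners within $\{x<1,\ |z|<2\}$, and carve a dent in $\{z>2\}$ whose area equals the total area added to $H$. Call $H'$ the resulting smooth domain.

By letting the finger grow and adjusting the depth of the dent, we join $H$ to $H'$ through smooth domains which agree with $H$ outside a compact set, with no net change of area. The normal velocity of the boundary has zero integral, so it is the tangential derivative of a compactly supported function. An extension of this function is the stream function of a compactly supported field $Y^0$ which carries $H$ onto $H'$. We may assume that $Y^0$ vanishes near $s=0$ and $s=\frac12$.

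We take $Y^\flat=\mu Y^0(p/\mu,s)$. All the norms in (30) are then $O(\mu)$. At $s=\frac12$ the solid contains $\mathcal T_{n_0\mu}$, the rest of the solid lies in $\{x<\mu\}$, and the fluid lies in $\{x>-O(\mu)\}$.

**Lengthening of the finger, for $\frac12\le s\le1$.** Let $\zeta\in C_c^\infty(\Omega)$, with $0\le\zeta\le1$, equal $1$ near $[-\frac12,\frac72]\times[-\frac a2,\frac a2]$. Let $\ell(s)$ increase from $n_0\mu$ to $3$ and be constant near both ends, with $\ell'$ and $\ell''$ bounded by an absolute constant. We take
$$Y^\flat=\ell'(s)V_{\ell(s)},\qquad V_\ell=\nabla^\perp\Big(\zeta(p)\,\mu\,\psi\Big(\frac{p-\ell\mathbf e_1}\mu\Big)\Big).$$
Let us use $\ell$ as the time variable. We have two facts.

(a) By (28), $V_\ell-\mathbf e_1$ is tangent to $\partial\mathcal T_\ell$ in $\{x\ge-\frac12\}$. So particles can enter or leave $\mathcal T_\ell$ only in $\{x<-\frac12\}$.

(b) In the region $\{x\le\ell-R^2\mu\}\setminus\mathcal T_\ell$ we have $V_\ell=\pm\mu\nabla^\perp\zeta=O(\mu)$. Note that $\ell-R^2\mu\ge2\mu$.

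To enter the finger, a fluid particle would first have to reach $x=-\frac12$ by crossing the region (b). At speed $O(\mu)$ and in a time at most $3$, this is impossible for small $\mu$. Hence $\mathcal T_\ell$ is contained in the solid for every $\ell$.

A solid particle lying outside the finger has either remained outside since the start, when it was in $\{x<\mu\}$, or has last left the finger in $\{x<-\frac12\}$. Since then it has stayed in the region (b), whose front advances at unit speed. So it lies in $\{x\le O(\mu)\}$. These two observations prove (29).

Outside $\mathcal T_\ell$ and on the support of $\nabla\zeta$, the function $\mu\psi((p-\ell\mathbf e_1)/\mu)$ and its derivatives up to order two are $O(\mu)$. The integral in (28) is invariant under this scaling. Thus
$$\|(\nabla V_\ell,\partial_\ell V_\ell)\|_{L^2(\Omega\setminus\mathcal T_\ell)}\le\frac C{\sqrt{\log R}}+O(\mu).$$
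Finally, $V_\ell=O(1)$ everywhere, and $V_\ell=O(\sqrt\mu)$ outside $\mathcal T_\ell\cup B(\ell\mathbf e_1,\sqrt\mu)$. The latter set meets $\Omega$ in an area $O(\mu)$, so $\|V_\ell\|_{L^2(\Omega)}=O(\sqrt\mu)$. As the fluid stays outside $\mathcal T_\ell$, this proves (30).

### 7.3. The model in dimension three

We use coordinates $(x,y,z)$. Let $f\in C_c^\infty(-1,1)$ satisfy $0\le f\le1$ and $f=1$ on $[-\frac12,\frac12]$. Consider the field
$$f(y)\,Y^\flat\big(x,z,sf(y)\big),$$
with zero $y$-component. It is divergence-free, and its flow in the slice $y$ is $\Phi^\flat_{sf(y)}$. So (29) holds in every slice with $|y|\le\frac12$. Its $y$-derivative is $f'Y^\flat+sff'\partial_sY^\flat$. Therefore (30) controls its $L^2$ norm, and the $L^2$ norm of its full gradient over the fluid. A fixed reparametrization of $s$ makes it vanish near $s=0$ and $s=1$.

### 7.4. Transplantation into the container

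Let $\Omega_0=(-1,4)\times(-1,1)^{d-1}$, with first coordinate $x$ and last coordinate $z$. Let $b\subset\Omega_0$ be the closed ball of center $2\mathbf e_1$ and radius $\frac12$. Near $N$ distinct points of $\partial\Sigma$, choose orientation-preserving embeddings $\Lambda_j:\overline{\Omega_0}\to\mathcal O$, with disjoint images, such that $\Lambda_j^{-1}(\Sigma)=\{x<0\}$.

We use the disc theorem [4, Chapter 8, Section 3]. In a connected oriented manifold of dimension $d\ge2$, two orientation-preserving embeddings of a finite disjoint union of closed $d$-balls differ by a compactly supported diffeomorphism. After composing all the $\Lambda_j$ with such a diffeomorphism of $G$, we may assume that $\Lambda_j|_b$ is a similarity onto $B_j$ which sends $\{z=0\}$ into the prescribed hyperplane.

In each chart, replace $z$ by the coordinate $\tilde z=\int_0^z\det\nabla\Lambda_j\,dz'$. The chart then preserves volume, and the solid is still $\{x<0\}$. On $b$, the coordinate $\tilde z$ is a constant multiple of $z$. For some $a>0$, the new domain of every chart contains $(-1,4)\times(-1,1)^{d-2}\times(-a,a)$.

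Let $Y$ be the sum of the images of the model field under these charts. It is divergence-free, and its $N$ terms have disjoint supports. By (29), $\Phi_1(\Sigma)\cap B_j=B_j^{\mu_j}$, where $\mu_j$ is a fixed multiple of $\mu$. The charts depend neither on $R$ nor on $\mu$. By (30), we obtain the required bounds by choosing first $R$ large and then $\mu$ small. ∎

## References

[1] G. Alberti, *A Lusin type theorem for gradients*, J. Funct. Anal. 100 (1991).

[2] S. Court, *Stabilization of a fluid-solid system, by the deformation of the self-propelled solid. Part I: The linearized system*, arXiv:1303.6832.

[3] S. Court, *Stabilization of a fluid-solid system, by the deformation of the self-propelled solid. Part II: The nonlinear system*, arXiv:1303.6834.

[4] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[5] F. Huang, Z. Liu and Y. Zhuo, *Global controllability of the Navier–Stokes equations with no-slip walls*, arXiv:2612.21185.

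[6] R. L. Jerrard and C. Maor, *Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups*, Ann. Global Anal. Geom. 55 (2019).

[7] A. M. Leshansky, O. Kenneth, O. Gat and J. E. Avron, *A frictionless microswimmer*, New J. Phys. 9 (2007).

[8] J. Liao, Q. Lü, Y. Wang and P. Zhang, *Small time global controllability of Navier–Stokes equations*, arXiv:2612.24492.

[9] P. W. Michor and D. Mumford, *Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms*, Doc. Math. 10 (2005).

[10] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954).

[11] B. Nasouri, A. Vilfan and R. Golestanian, *Minimum dissipation theorem for microswimmers*, Phys. Rev. Lett. 126 (2021).

[12] Š. Nečasová, T. Takahashi and M. Tucsnak, *Weak solutions for the motion of a self-propelled deformable structure in a viscous incompressible fluid*, Acta Appl. Math. 116 (2011).

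[13] J. San Martín, J.-F. Scheid, T. Takahashi and M. Tucsnak, *An initial and boundary value problem modeling of fish-like swimming*, Arch. Ration. Mech. Anal. 188 (2008).

[14] L. Tartar, appendix to E. Sánchez-Palencia, *Non-Homogeneous Media and Vibration Theory*, Lecture Notes in Physics 127, Springer, 1980.
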